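\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{Uniform Dominance via Equal-Area Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achim and Ozbek study a decision-maker who chooses a symmetric unimodal noise distribution for each state. Their uniform dominance principle says that she loses nothing by using uniform noise. We give a short proof for their model, in which expected utilities are finite and the cost is the expectation of a bounded function of the noise. Cutting every noise density at the height that leaves area $q$ below the cut produces a uniform experiment. The original experiment is the average of these over $q\in(0,1)$, so one of them does at least as well. No approximation, state-by-state optimization or measurable selection is needed. A separate argument covers costs that satisfy their axioms without being expectations, provided that the noise level is not capped.
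\end{abstract}

\section{Introduction}

Models of costly learning let an agent choose from a large family of information structures, and they are easiest to use when a small subfamily is known to suffice. In rational inattention \citep{sims,mm}, such reductions come from a cost that is defined on beliefs. Another line of work attaches the cost to the experiment itself \citep{dmr,pst}.

\citet{ao} propose a model of the second kind. The agent selects, for each state, a symmetric unimodal distribution for the noise in her signal, and she pays the expectation of a function that peaks at zero noise. Their main result (Theorem 1 there) is the \emph{uniform dominance principle}: the net benefit of any experiment can be matched by one whose noise is uniform in every state, with a width that may depend on the state.

The original proof approximates each density on a sequence of grids and solves a linear system to write each approximation as a weighted sum of uniform densities. It then selects the best component for every state and grid, optimizes over the grids, and passes to a limit. One could replace the grids by Khintchine's theorem that a symmetric unimodal distribution is a mixture of uniform ones. That would still leave a width to be selected in each of a continuum of states, and the selection would have to be shown to be measurable.

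The proof in this note selects a single number. For $q\in(0,1)$, draw a horizontal line through each noise density so that area $q$ lies below the line. Let $H^q$ be the experiment whose noise is uniform on the interval where the density exceeds the line. A change of variables shows that the original experiment is
\[
P=\int_0^1 H^q\,dq .
\]
Under a fixed decision rule, the payoff of $P$ is therefore the average of the payoffs of the $H^q$, and some $q$ is at least average. The only tools are this substitution and the Fubini--Tonelli theorem.

The argument uses finite expected utilities and the integral form of the cost, as the original one does. Achim and Ozbek obtain that form from five axioms. Read literally, the axioms also allow other costs (Example \ref{ex:square}). So that nothing rests on their representation result, we also prove the principle directly from three of the axioms. This second argument may use very large noise levels, which the principle as stated permits. The main proof does not depend on it.

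\subsection*{Related Literature}

The closest work is \citet{ao}, which contains the only earlier proof of the principle known to us. We keep its plan of viewing the noise as a mixture of uniform distributions while holding the decision rule fixed. Our second argument extends its Example 1, where very different noise levels reveal which of two states has occurred.

The ingredients of the main proof are classical. The mixture representation is due to \citet{khintchine}; see \citet{dj}. Slicing a density into level sets is the method of \citet{anderson} and the basis of slice sampling \citep{neal}. Replacing a separate randomization at every contingency by one draw made in advance goes back to \citet{ww} and \citet{aumann}, and \citet{feinberg} uses this idea to write randomized policies as mixtures of nonrandomized ones. The contribution here is to combine these devices in one step: labeling the slices by area both proves the mixture representation and supplies a draw that is common to all states. None of the cited results is used in the proofs.

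\section{Model}

We recall the setting of \citet{ao}. The state $\theta\in\R$ has an arbitrary prior $F$. The decision-maker picks an action $a$ from a compact space $\mathcal A$ and receives the continuous utility $u(\theta,a)$.

\subsection{Experiments}

Before acting, she sees the signal $\sigma(\theta,x)$, where $x\in\R$ is noise. The function $\sigma$ is Borel, and each $\sigma(\theta,\cdot)$ is a continuous bijection of $\R$. An \emph{experiment} is a family $P=\{P_\theta\}$ of noise distributions that is measurable in $\theta$. Let $\mathcal E$ be the set of experiments with the following property.

\begin{assumption}\label{ass:noise}
Each $P_\theta$ has an even density $p_\theta$ that is nonincreasing on $(0,\infty)$.\footnote{Achim and Ozbek ask for strict unimodality, but they also assign costs and benefits to uniform and other bounded noise. Weak unimodality covers all of these cases, and we take $\mathcal E$ as the domain of the cost function.}
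\end{assumption}

We use the version $p_\theta(x)=\lim_n nP_\theta\bigl((|x|,|x|+1/n]\bigr)$, the right limit of the density at $|x|$. The formula shows that it is Borel in $(\theta,x)$, and it satisfies $p_\theta(0)=p_\theta(0+)\in(0,\infty]$.

Write $H_\delta$ for the uniform distribution on $[-\delta,\delta]$. An experiment is \emph{uniform} if it has the form $\{H_{\delta(\theta)}\}$ for a Borel \emph{noise level} $\delta:\R\to(0,\infty)$, and $\mathcal E_u$ is the set of these experiments. Achim and Ozbek also admit the levels $0$ and $\infty$; we will not need them.

\subsection{Costs of information}

The cost has the \emph{integral form} if, for some bounded Borel function $c$,
\begin{equation}\label{eq:cost}
C_F(P)=\iint c(x)\,dP_\theta(x)\,dF(\theta).
\end{equation}
This is the cost with which Achim and Ozbek prove the principle.\footnote{Their $c$ is continuous and unimodal at zero, and their $C_F$ is nonnegative. Such a $c$ is bounded, since $c\le c(0)$ and $c(\infty)+c(-\infty)=2\lim_{\delta\to\infty}\int c\,dH_\delta\ge0$.}

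Their axioms will matter only in Section \ref{sec:axioms}. To state those we use, identify a state-invariant experiment with its single noise distribution, and let $P^F=\int P_\theta\,dF(\theta)$. A stochastic kernel $K$ on $\R$ is \emph{restricted} if it moves no point toward zero, that is, if $K(y,\{x:|x|<|y|\})=0$ for all $y$. For state-invariant $P$ and $Q$, write $P\trianglerighteq Q$ if a restricted kernel carries $P$ to $Q$. Write $P\triangleright Q$ if, in addition, $Q\trianglerighteq P$ fails.

\begin{assumption}\label{ass:cost}
The function $C_F:\mathcal E\to\R_+$ has the following properties.
\begin{enumerate}[(i)]
\item Consistency: every $P$ costs the same as $P^F$.
\item Continuity: $C_F$ is weakly continuous on the state-invariant experiments.
\item Monotonicity: $C_F(P)\ge C_F(Q)$ if $P\trianglerighteq Q$, strictly so if $P\triangleright Q$.
\end{enumerate}
\end{assumption}

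\subsection{Benefits of information}

A \emph{decision rule} is a Borel map $\psi:\R\to\mathcal A$ from signals to actions. Its gross and net benefits under $P$ are
\[
B_F(P,\psi)=\iint u\bigl(\theta,\psi(\sigma(\theta,x))\bigr)\,dP_\theta(x)\,dF(\theta),
\qquad V_F(P,\psi)=B_F(P,\psi)-C_F(P).
\]
As is implicit in \citet{ao}, expected utilities are finite throughout, meaning that these integrals converge absolutely. They define the benefit of an experiment as that of a rule which is optimal at each posterior. By iterated expectations, this amounts to
\[
B_F(P)=\max_\psi B_F(P,\psi),\qquad V_F(P)=B_F(P)-C_F(P).
\]

\section{Uniform Experiments}

We first establish the principle for costs of integral form. We then turn to costs that are known only to satisfy the axioms.

\subsection{Uniform Dominance Principle}

The following theorem is the principle of Achim and Ozbek, together with a bound on the noise that the uniform experiment uses.

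\begin{theorem}[Uniform Dominance Principle]\label{thm:main}
In the model of Section 2, let the cost have the integral form \eqref{eq:cost}. Then each $P\in\mathcal E$ admits an $H\in\mathcal E_u$ with
\[
V_F(H)\ge V_F(P)
\]
whose noise in each state $\theta$ is supported in $\supp P_\theta$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

The idea is that running $P$ is the same as drawing $q$ uniformly from $(0,1)$, independently of the state, and then running $H^q$ without being told $q$. A decision-maker who may choose $q$ herself cannot be worse off. The family $\{H^q\}$ depends on $P$ alone, so the prior, the utility, the signal function and the cost affect only which member she chooses.

Because supports do not grow, the principle also holds among experiments whose noise is bounded by a given constant. This is the version that Achim and Ozbek need when they characterize optimal experiments.

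\begin{example}
Let $p_\theta$ be the symmetric triangular density on $[-b(\theta),b(\theta)]$. A cut of half-width $\delta$ leaves above it a triangle of area $(\delta/b(\theta))^2$. Hence $H^q$ has noise level $b(\theta)\sqrt{1-q}$. With a cost of integral form, triangular noise is thus weakly dominated by uniform noise on the original supports, all shrunk by one common factor.
\end{example}

\subsection{Dominance from the Axioms}\label{sec:axioms}

Achim and Ozbek impose two axioms beyond Assumption \ref{ass:cost}, both on state-invariant experiments. One makes their cost independent of the prior. The other says that two equally costly experiments remain equally costly when each is mixed half-and-half with a third. The latter is an ordinal condition, and the five axioms do not force the integral form.

\begin{example}\label{ex:square}
The cost $\Lambda_F(P)=\int e^{-|x|}\,dP^F(x)$ satisfies all five axioms. For strict monotonicity, note that a restricted kernel which preserves the mean of $e^{-|x|}$ preserves $|x|$ almost surely, and that a symmetric distribution is determined by the law of $|x|$. Squaring preserves each axiom, so $\Lambda_F^2$ satisfies them as well. It is not affine in $P$, and so is not of the form \eqref{eq:cost}.
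\end{example}

The principle holds for such costs too, for a different reason.

\begin{theorem}\label{thm:axioms}
In the model of Section 2, let the cost satisfy Assumption \ref{ass:cost}. Then each $P\in\mathcal E$ admits an $H\in\mathcal E_u$, with finitely many but possibly large noise levels, such that $V_F(H)>V_F(P)$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

Large noise is cheap, and when its order of magnitude depends on the state, the size of the signal tells the decision-maker what to do. In particular, under Assumption \ref{ass:cost} no experiment is optimal in all of $\mathcal E$, whatever the prior. Unlike Theorem \ref{thm:main}, this result says nothing about the problem in which the noise is capped.

\appendix
\section{Proofs}\label{app}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:main}}}]
We build the experiments $H^q$, average them, and pick one.
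\begin{enumerate}[(i)]
\item \emph{Cut the densities.} For $0<t<p_\theta(0)$, the set $\{x:p_\theta(x)>t\}$ is an interval centered at zero and contained in $\supp P_\theta$, of length $\ell_\theta(t)\in(0,1/t]$. By Tonelli's theorem, the area below height $t$ is
\[
L_\theta(t)=\int_\R\min\{p_\theta(x),t\}\,dx=\int_0^t\ell_\theta(\tau)\,d\tau .
\]
So $L_\theta$ is an increasing bijection from $(0,p_\theta(0))$ onto $(0,1)$. Call its inverse $t_\theta$. For $q\in(0,1)$, let $H^q$ have the densities
\[
h^q_\theta(x)=\frac{\ind\{p_\theta(x)>t_\theta(q)\}}{\ell_\theta(t_\theta(q))}.
\]
This is Borel in $(q,\theta,x)$, because $\ell$ and $L$, given by the same formulas for all $t>0$, are Borel in $(\theta,t)$ by Tonelli's theorem, and $t_\theta(q)\le t$ if and only if $q\le L_\theta(t)$. Hence $H^q\in\mathcal E_u$, and its supports are as required.

\item \emph{Average over $q$.} The substitution $q=L_\theta(t)$, $dq=\ell_\theta(t)\,dt$, cancels the denominator:
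\begin{equation}\label{eq:average}
\int_0^1h^q_\theta(x)\,dq=\int_0^{p_\theta(0)}\ind\{p_\theta(x)>t\}\,dt=p_\theta(x).
\end{equation}

\item \emph{Choose $q$.} Given a rule $\psi$, multiply \eqref{eq:average} by $u(\theta,\psi(\sigma(\theta,x)))-c(x)$ and integrate against $dx\,dF(\theta)$. This payoff is integrable under $P$, so Fubini's theorem gives
\begin{equation}\label{eq:payoff}
V_F(P,\psi)=\int_0^1V_F(H^q,\psi)\,dq .
\end{equation}
Take $\psi$ optimal for $P$, and take $q$ at which the integrand is at least its average. Then
\[
V_F(H^q)\ge V_F(H^q,\psi)\ge V_F(P,\psi)=V_F(P).\qedhere
\]
\end{enumerate}
\end{proof}

\noindent\emph{Remark.} The optimal rule in step (iii) comes with the definition of $B_F(P)$, but the proof can do without it. Suppose benefits are defined as suprema and $V_F(P)$ is finite. Choose rules with $V_F(P,\psi_n)\to V_F(P)$ and put $g(q)=\sup_nV_F(H^q,\psi_n)$. Then $\int_0^1g\,dq\ge V_F(P)$ by \eqref{eq:payoff}, so $V_F(H^q)\ge g(q)\ge V_F(P)$ for some $q$.

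\bigskip

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:axioms}}}]
We show that large noise levels save a fixed amount $\varepsilon$, and that they can be arranged to lose less than $\varepsilon$ in benefit.
\begin{enumerate}[(i)]
\item \emph{Large noise is cheaper.} Let $Q$ be the law of $2X$ for $X\sim P^F$. Doubling is a restricted kernel. It strictly lowers the mean of $e^{-|x|}$, which no restricted kernel can raise. Thus $P^F\triangleright Q$, and $C_F(Q)<C_F(P^F)=C_F(P)$. Let $Q_M$ be the distribution function of $Q$ conditioned on $[-M,M]$. Since $Q_M\to Q$ weakly, we can fix $M$ with
\[
\varepsilon:=C_F(P)-C_F(Q_M)>0 .
\]
The map $y\mapsto M(2Q_M(y)-1)$ on $[-M,M]$, extended by the identity, carries $Q_M$ to $H_M$. It is odd, is concave on $[0,M]$, and fixes $0$ and $M$, so it moves no point toward zero. Hence $Q_M\trianglerighteq H_M$. Now let $H\in\mathcal E_u$ have $\delta(\theta)\ge M$ for all $\theta$. Multiplication by the independent factor $\delta(\theta)/M\ge1$, with $\theta\sim F$, shows that $H_M\trianglerighteq H^F$. Therefore
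\begin{equation}\label{eq:saving}
C_F(H)=C_F(H^F)\le C_F(H_M)\le C_F(Q_M)=C_F(P)-\varepsilon .
\end{equation}

\item \emph{Finitely many actions suffice.} Let $\bar u(\theta)=\sup_a u(\theta,a)$. For each rational $z$, the set $\{\bar u>z\}\subseteq\R$ is the union of the open sets $\{u(\cdot,a)>z\}$, hence of countably many of them. So $\bar u=\sup_ju(\cdot,a_j)$ for some sequence of actions $a_j$. Each $u(\cdot,a_j)$ is integrable, being the utility of a constant rule, and $\int\bar u\,dF\ge B_F(P)$. By monotone convergence, there is an $m$ with
\begin{equation}\label{eq:finite}
\int\max_{j\le m}u(\theta,a_j)\,dF(\theta)>B_F(P)-\varepsilon .
\end{equation}
Let $j(\theta)$ be the least index attaining this maximum.

\item \emph{Encode the action in the size of the signal.} Fix $\eta>0$, and let $\theta\sim F$ and $Z\sim H_1$ be independent. As $\sigma(\theta,\cdot)$ is a continuous bijection of $\R$, we have $|\sigma(\theta,rZ)|\to\infty$ almost surely as $r\to\infty$. Starting from $T_0=0$, for $j=1,\dots,m$ we can therefore choose first $r_j\ge M$ and then $T_j>T_{j-1}$ so large that
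\[
\Pr\bigl(T_{j-1}<|\sigma(\theta,r_jZ)|\le T_j\bigr)\ge1-\eta/m .
\]
Let $H$ have noise level $r_{j(\theta)}$, so that its signal is $s=\sigma(\theta,r_{j(\theta)}Z)$. Consider the rule that plays $a_j$ when $T_{j-1}<|s|\le T_j$, and $a_1$ at all other signals. It plays $a_{j(\theta)}$ outside an event of probability at most $\eta$. On that event it loses at most $2\max_{j\le m}|u(\theta,a_j)|$, an integrable function that does not depend on $\eta$. For small $\eta$, inequality \eqref{eq:finite} thus yields $B_F(H)>B_F(P)-\varepsilon$. Together with \eqref{eq:saving}, this gives $V_F(H)>V_F(P)$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
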